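# Pruning with Counters: Completeness, Symmetries, and Lower Bounds for Policy-Space Search

Claude

*Autonomous unpublished manuscript*

## Abstract

AND\* solves fully-observable non-deterministic (FOND) planning tasks by best-first search over policies. Merging policies that have the same escape states is effective but incomplete, and the known complete equivalences store the whole domain of a policy. We ask how much must be stored besides the escape states. We show that a counter for each escape state suffices. With deadlock detection and a suitable rule for selecting the next state to map, the resulting pruning is complete for every evaluation function, also under state symmetries. On deterministic tasks it is ordinary duplicate detection.

We then count the signatures needed per escape set, for policies built with at most $m$ mappings and at most $w$ non-goal escape states at a time. The lower bounds concern signatures and rules that inspect only the policy and are complete for every evaluation function. For fixed $w$, the worst-case answer is $\Theta(m^w)$ under last-in-first-out selection and $\Theta(m)$ under the best rule. Every rule that selects a single state needs exponentially many signatures in $w$, whereas $w(m+1)$ suffice if the search branches on the selection.

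**Keywords:** FOND Planning, Heuristic Search, Pruning, Symmetries, Lower Bounds

## 1. Introduction

A search algorithm saves work by forgetting how it reached a situation. In classical planning, two action sequences that lead to the same state can be continued in the same ways, so one of them can be discarded without losing solvability. In this work, we study how much can be forgotten when actions have non-deterministic effects.

A solution for a fully-observable non-deterministic (FOND) planning task is a policy that handles every outcome of its actions and always keeps a goal within reach (Cimatti et al., 2003). Some planners build it from classical plans (Kuter et al., 2008; Muise et al., 2012, 2024). AND\* (Messa and Pereira, 2023) instead performs a best-first search over incomplete policies, adding one mapping at a time.

Messa and Pereira (2026) bring duplicate detection to this search. They give each policy a *signature* and expand one policy per signature. The counterpart of the last state of a plan is the *escape set*: the states that the policy reaches but does not map. Using it as the signature raises their coverage from 0.482 to 0.651, compared with also storing the domain. However, the search may then reject solvable tasks. Their planner therefore falls back on a second search, whose signatures include the domain.

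This raises the question we study. *What must a signature keep, besides the escape set, for the pruning to be complete?*

We show that it need not identify any mapped state. It is enough to count, for the goal and for each escape state, how many mappings could lead to it at the moment they were added. The cost of these counters depends on the rule that selects the next state to map, and our lower bounds show that this dependence cannot be avoided.

| Selection of the next state | Sufficient | Necessary |
|---|---|---|
| Last-in-first-out | $w(m+1)m^{w-1}$ | $(m-1)^w/w$ |
| Best rule selecting one state | $w^w(m+1)$ | $\max\{m-1,\ 2^{w-1}\}$ |
| Branching on the outcomes | $w(m+1)$ | $m-1$ |

*Table 1: Worst-case number of signatures per set of non-goal escape states. Policies are built with at most $m\ge w+2$ mappings and at most $w$ such states at a time. The lower bounds assume signatures and rules that inspect only the policy, completeness for every evaluation function, and enough facts ($O(w\log m)$ suffice).*

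Two further lower bounds hold for signatures that inspect only the policy. First, perfect detection of hopeless policies does not remove the need for extra information. Over $n$ states, a signature that refines the escape set needs $\Omega(n)$ values for some escape set, even if it only has to work on tasks where every candidate policy can become a solution. Second, a signature that preserves minimal solution size must, in the worst case, identify the mapped states.

### 1.1 Outline

- We first give the **background** and notation (Section 2).
- We introduce **counted-escape pruning** and prove its completeness (Section 3).
- We show how the **selection of states** keeps the counters small (Section 4).
- We prove the **lower bounds** (Section 5).
- We compare with the **state of the art** (Section 6) and conclude (Section 7).

Appendix A lists the main symbols.

## 2. Background on FOND Planning and Equivalence Pruning

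A FOND planning task has a finite set of states, an initial state $s_I$, goal states, and actions. We assume that $s_I$ is not a goal state. Applying an action $a$ to a state $s$ yields one of the *outcomes* in the non-empty set $\mathtt{succs}(s,a)$. All actions are fair.

A *policy* $\pi$ maps some non-goal states to applicable actions. These states form its domain $\mathtt{dom}(\pi)$, and their number is its *size*. A state $s$ *reaches* $t$ under $\pi$ if a possibly empty sequence of outcomes of the actions of $\pi$ leads from $s$ to $t$. The set $\mathtt{escape}(\pi)$ contains the unmapped states reached from the domain.

A policy is *proper* if every mapped state reaches an unmapped one. It is *strong-cyclic* if, in addition, all its escape states are goal states. A *solution* is a strong-cyclic policy that maps $s_I$.

The set $\mathtt{remain}(\pi)$ contains the non-goal escape states, and also $s_I$ if it is unmapped. We call its members *pending*. A proper policy is a solution iff it has no pending state.

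### 2.1 The AND\* Algorithm

AND\* starts with the empty policy in a queue. It repeatedly removes a policy $\pi$ with least value under an *evaluation function* $f$ and proceeds as follows.

1. If $\pi$ is a solution, it returns $\pi$.
2. Otherwise, if a policy with signature $\mathtt{sign}(\pi)$ has already been expanded, it prunes $\pi$.
3. Otherwise, it *expands* $\pi$. A *selection rule* picks a pending state $\mathtt{next}(\pi)$, and the successors $\pi\sqcup\{\mathtt{next}(\pi)\mapsto a\}$, one for each applicable action $a$, enter the queue.

If the queue becomes empty, it returns $\bot$. A policy that enters the queue is *generated*. The search tree is finite, so AND\* terminates. It is sound because it returns only solutions.

There are two optional features. *Deadlock detection* keeps improper successors out of the queue. A successor of a proper policy is proper iff the newly mapped state reaches an unmapped state, since every other mapped state reaches either it or a state that is still unmapped. The *concretizer* (Messa and Pereira, 2026) is called on a removed policy that has no pending state. It returns a proper policy with the same domain and no additional escape state, if one exists.

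For a policy $\pi$ of size $m$, we write $s_1,\dots,s_m$ for its states in the order in which they were mapped. If $\pi$ has a pending state, we set $s_{m+1}=\mathtt{next}(\pi)$. *Step* $j$ adds the mapping of $s_j$ and yields the *prefix* $\pi_j$, so $\pi_0=\emptyset$ and $\pi_m=\pi$. The *width* of $\pi$ is the largest number of pending states of any of its prefixes.

### 2.2 Solvable States and Ranks

The following notions come from the fixpoint computation of strong-cyclic policies (Cimatti et al., 2003). The search never computes them.

A state is *solvable* if it is a goal state or is mapped by some strong-cyclic policy. An action is *safe* in a state if all its outcomes there are solvable. The *rank* of a solvable state is the length of a shortest trajectory from it to a goal state that uses only safe actions. Other states have rank $\infty$.

A strong-cyclic policy uses only safe actions, so solvable states have finite rank. The states of rank 0 are the goal states. Every other solvable state has a *descending* action: a safe action with an outcome of smaller rank.

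**Lemma 1.** *If $\pi$ is proper and its pending states are solvable, then its mapped states are solvable.*

*Proof.* Map every solvable non-goal state to a descending action, and map the other states of $\mathtt{dom}(\pi)$ as $\pi$ does. Every outcome of the resulting policy is mapped or is a goal state. Under it, a solvable state reaches a goal state by descending in rank. Any other mapped state reaches a solvable state, because $\pi$ is proper. So the policy is strong-cyclic, and it maps all of $\mathtt{dom}(\pi)$. $\square$

To account for symmetries, let $\mathtt{sign2}$ be any function on states such that states with equal values have equal ranks. The identity is one example. A structural symmetry (Winterer et al., 2016) permutes states and actions while preserving goal states and outcome sets, and hence preserves ranks. So the greedy and canonical state signatures of Messa and Pereira (2026) also qualify.

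## 3. Counted-Escape Equivalence Pruning

In this section, AND\* uses deadlock detection and does not need the concretizer.

### 3.1 What to Count?

Step $j$ *hits* a pending state $x$ of $\pi_j$ if $s_j$ reaches $x$ under $\pi_j$. It *hits the goal* if $s_j$ reaches a goal state under $\pi_j$. For a pending state $x$ of $\pi$, let $\mathtt{hits}(\pi,x)$ be the number of steps that hit $x$. Let $\mathtt{ghits}(\pi)$ be the number of steps that hit the goal.

**Definition 1.** The *counted-escape signature* of a policy $\pi$ with a pending state is

$$\Big\langle\ \mathtt{ghits}(\pi),\ \ \mathtt{sign2}(\mathtt{next}(\pi)),\ \ \{\!\!\{\langle \mathtt{sign2}(x),\mathtt{hits}(\pi,x)\rangle : x\in\mathtt{remain}(\pi),\ x\neq\mathtt{next}(\pi)\}\!\!\}\ \Big\rangle,$$

where the last component is a multiset.

One traversal of the policy from the newly mapped state updates all counters. The same traversal performs deadlock detection, because a successor is improper exactly when its last step hits nothing.

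In a deterministic task, a generated policy that is not a solution is a path with one pending state and no goal hit. Its signature is then determined by the last state of the path, as in classical duplicate detection.

#### Example

We write $s\to(t_1,\dots,t_k)$ for an action at $s$ with the listed outcomes. Consider the task with goal state $s_*$ and actions

$$s_I\to(v,y),\quad y\to(p),\quad y\to(p'),\quad p\to(z),\quad p'\to(v,z),\quad z\to(y),\quad v\to(s_*).$$

Suppose that $v$ is selected last. The search generates a policy $\pi$ with domain $\{s_I,y,p\}$ and a policy $\pi'$ with domain $\{s_I,y,p'\}$. Both are proper and have escape set $\{v,z\}$. Mapping $z$ closes a cycle through $y$, and only under $\pi'$ can this cycle be left. If $\pi$ is expanded first, escape pruning therefore loses the solution. The counters keep the policies apart, since $\mathtt{hits}(\pi,v)=1$ and $\mathtt{hits}(\pi',v)=2$.

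### 3.2 Which State to Select?

**Definition 2.** A selection rule is *focused* if, in every non-empty proper policy $\pi$ that it builds and that has a pending state, the last step hits the goal or hits $\mathtt{next}(\pi)$.

We consider two rules.

- The *last-in-first-out* (LIFO) rule pushes the outcomes of each new mapping, in the order in which they are listed. It selects the pending state pushed most recently.
- The *most-hit* rule selects, among the pending states hit by the last step, one with the largest counter. If there is none, it selects any pending state.

Messa and Pereira (2026) select the most recently added pending state. This is the LIFO rule, provided that a pending state counts as added again whenever it is an outcome again. Our proof needs this convention.

**Lemma 2.** *Both rules are focused.*

*Proof.* Suppose that the last step $m$ does not hit the goal. By properness, it hits a pending state $x$. This settles the most-hit rule.

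For the LIFO rule, $s_m$ reaches a state $s_i$ that has $x$ as an outcome. Let $i<j\le m+1$. When $s_j$ was selected, $x$ was pending and had been pushed in step $i$. So $s_j$ is an outcome of one of $s_i,\dots,s_{j-1}$. By induction on $j$, the state $s_i$ reaches $s_j$. Hence $s_m$ reaches $s_{m+1}$. $\square$

### 3.3 Theoretical Properties

The usual way to prove completeness is to show that a continuation of a pruned policy also works for the policy that pruned it. This is unavailable here, since the two policies may have unrelated domains. We argue instead that the surviving policy always has a prefix from which the search makes progress.

Fix a focused selection rule.

**Lemma 3.** *Let $\pi$ be a generated policy of size $m$ with a pending state. If $s_j$ reaches no goal state under $\pi$, then it reaches all of $s_j,\dots,s_{m+1}$.*

*Proof.* Suppose that $s_j$ reaches $s_i$, with $j\le i\le m$. Then step $i$ does not hit the goal, so it hits $s_{i+1}$. Hence $s_j$ reaches $s_{i+1}$, and the claim follows by induction. $\square$

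**Definition 3.** A proper policy is *promising* if its pending states are solvable. The *potential* of a promising policy $\pi$ with a pending state is the sequence $\Phi(\pi)=(\varphi_0(\pi),\varphi_1(\pi),\dots)$. Here $\varphi_0(\pi)=\mathtt{ghits}(\pi)$ and, for $q\ge1$,

$$\varphi_q(\pi)=\begin{cases}\infty&\text{if }\mathtt{next}(\pi)\text{ has rank }q,\\[2pt] \displaystyle\sum_{x\in\mathtt{remain}(\pi)\text{ of rank }q}\mathtt{hits}(\pi,x)&\text{otherwise.}\end{cases}$$

We compare potentials lexicographically.

The signature determines whether a policy is promising, and it determines the potential. A promising policy need not be contained in a solution, as $\pi$ in the example shows.

**Lemma 4.** *Let $\pi$ be a generated promising policy with a pending state. Then some prefix of $\pi$, possibly $\pi$ itself, has a promising successor that is a solution or has potential greater than $\Phi(\pi)$.*

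*Proof.* By Lemma 1, the states $s_1,\dots,s_{m+1}$ are solvable. Call an index $j$ *stalled* if, under $\pi$, the state $s_j$ reaches no unmapped state of smaller rank than its own. The index $m+1$ is stalled. Choose a stalled index $j$ for which the rank $r\ge1$ of $s_j$ is minimal. Call a state *low* if it is unmapped in $\pi$ and has rank less than $r$.

*(a) None of $s_j,\dots,s_{m+1}$ reaches a low state under $\pi$.* This holds for $s_j$ because $j$ is stalled. Goal states are low, so $s_j$ reaches the other listed states by Lemma 3. The claim therefore holds for them too.

*(b) For every $q<r$, we have $\varphi_q(\pi)\le\varphi_q(\pi_{j-1})<\infty$.* The selected states $s_j$ and $s_{m+1}$ have rank at least $r$, so these entries are finite. By (a), none of the steps $j,\dots,m$ hits the goal or a low state. This settles $q=0$. Now let $x$ be a pending state of $\pi$ of rank less than $r$. It is low, and it was hit by the step in which it first appeared as an outcome. That step precedes step $j$. So $x$ is pending in $\pi_{j-1}$, with the same counter as in $\pi$.

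Let $a$ be a descending action at $s_j$, with an outcome $t$ of rank less than $r$. Let $\pi'=\pi_{j-1}\sqcup\{s_j\mapsto a\}$, which is a successor of $\pi_{j-1}$.

*(c) Under $\pi'$, the state $s_j$ reaches an unmapped state $x$ of rank less than $r$.* If $t$ is unmapped in $\pi'$, take $x=t$. Otherwise $t=s_i$ for some $i<j$. By the choice of $r$, the index $i$ is not stalled, so $t$ reaches a low state $x$ under $\pi$. By (a), the trajectory avoids $s_j,\dots,s_m$. It therefore uses only mappings of $\pi_{j-1}$. Moreover, $x$ is unmapped in $\pi'$.

By (c), $\pi'$ is proper. Its pending states are outcomes of the safe action $a$ or belong to $\mathtt{dom}(\pi)\cup\mathtt{remain}(\pi)$. So $\pi'$ is promising.

Suppose that $\pi'$ is not a solution. The pending states of $\pi_{j-1}$ of rank less than $r$ are still pending in $\pi'$, and no counter has decreased. Hence $\varphi_q(\pi')\ge\varphi_q(\pi_{j-1})$ for all $q<r$. The last step of $\pi'$ hits $x$, or hits the goal if $x$ has rank 0. So the inequality is strict when $q$ is the rank of $x$. Together with (b), this gives $\Phi(\pi')>\Phi(\pi)$. $\square$

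**Theorem 1.** *AND\* with deadlock detection, a focused selection rule, and counted-escape pruning is sound and complete. This holds for every evaluation function and every $\mathtt{sign2}$ that determines ranks, in particular under structural symmetries.*

*Proof.* Suppose that AND\* returns $\bot$ on a solvable task. Then no generated policy is a solution, and each has the signature of some expanded policy.

The empty policy is promising and is expanded. Let $\pi$ have the greatest potential among the expanded promising policies. All its prefixes were expanded, so by Lemma 4 a promising policy of greater potential was generated. The expanded policy with the same signature is promising and has that same potential. This contradicts the choice of $\pi$. $\square$

**Note 1.** The proof permits two further prunings. We may discard any policy with an unsolvable pending state. We may also prune a policy when an expanded one has the same pending states, the same selected state, and counters at least as large.

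## 4. Keeping the Counters Small

Consider the policies of size at most $m$ and width at most $w$ that share a set of pending states. A signature is fixed by the selected state, a goal counter in $\{0,\dots,m\}$, and at most $w-1$ counters in $\{1,\dots,m\}$. Under any rule, these policies thus have at most $w(m+1)m^{w-1}$ signatures. We now improve this bound in two ways.

### 4.1 The Most-Hit Rule

Call a pending state *waiting* if it is not the selected one. Under the most-hit rule, a state can be hit and keep waiting only if a state with a counter at least as large is selected instead. This bounds the counters of waiting states independently of the policy size.

**Lemma 5.** *Under the most-hit rule, each waiting state of a generated policy of width at most $w$ has a counter of at most $w-1$.*

*Proof.* We show by induction on $j$ that, for each $k\in\{1,\dots,w\}$, at most $w-k$ waiting states of $\pi_j$ have a counter of at least $k$. The lemma is the case $k=w$. The claim is immediate for $j=0$ and for $k=1$.

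Let $j\ge1$ and $k\ge2$. Let $A$ be the set of pending states of $\pi_j$ with a counter of at least $k$. A newly pending state has counter 1. So each member of $A$ was waiting in $\pi_{j-1}$ with a counter of at least $k-1$, and $|A|\le w-k+1$.

If step $j$ hits a member of $A$, then the rule selects a member of $A$, and at most $w-k$ members wait. Otherwise, the members of $A$ already had counters of at least $k$ in $\pi_{j-1}$, so $|A|\le w-k$. $\square$

**Theorem 2.** *Consider AND\* with deadlock detection, the most-hit rule, and counted-escape pruning.*

1. *Among the policies of size at most $m$ and width at most $w$ with a given set of pending states, it expands at most $w^w(m+1)$.*
2. *Suppose that the task has $n$ reachable states, that $\mathtt{sign2}$ takes $c$ values on them, and that all generated policies have width at most $w$. Then it expands at most $n(cw)^w$ policies.*

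*Proof.* We count signatures using Lemma 5. For the first claim, there are $m+1$ goal counters, at most $w$ selected states, and at most $w^{w-1}$ assignments of counters to waiting states.

For the second, there are at most $n$ goal counters and $c$ values for the selected state. The multiset has at most $w-1$ elements, drawn from at most $c(w-1)$ pairs. So there are at most $(c(w-1)+1)^{w-1}\le(cw)^{w-1}$ multisets. $\square$

#### Example

Take $k$ layers of two states each. Deterministic actions lead from $s_I$ to both states of the first layer, from each state to both states of the next layer, and from the last layer to a state $z$. The only action at $z$ leads to a goal state or to a dead end.

The task is unsolvable, and all policies have width one. A search whose signatures include the domain expands at least $2^k$ policies. Counted-escape pruning expands at most $2k+3$.

### 4.2 Branching on the Selection

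The counters of waiting states become unnecessary if the search tries each outcome as the next state to map. Policies then grow one goal trajectory at a time, as in replanning approaches (Kuter et al., 2008; Muise et al., 2012).

A node of *branching AND\** is a pair $\langle\pi,s\rangle$ with $s$ pending. The initial node is $\langle\emptyset,s_I\rangle$. Expanding $\langle\pi,s\rangle$ forms $\pi'=\pi\sqcup\{s\mapsto a\}$ for each applicable action $a$.

- If the new step hits the goal and $\pi'$ has no pending state, the search returns $\pi'$.
- If it hits the goal and $\pi'$ has a pending state, the search generates $\langle\pi',s'\rangle$ for one arbitrary pending state $s'$.
- If it does not hit the goal, the search generates $\langle\pi',s'\rangle$ for every $s'\in\mathtt{succs}(s,a)$ that is pending in $\pi'$.

The signature of $\langle\pi,s\rangle$ is

$$\big\langle\,\mathtt{ghits}(\pi),\ \mathtt{sign2}(s),\ \{\mathtt{sign2}(x):x\in\mathtt{remain}(\pi)\}\,\big\rangle .$$

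**Theorem 3.** *Branching AND\* is sound and complete for every evaluation function and every $\mathtt{sign2}$ that determines ranks. Among the nodes whose policies have size at most $m$ and a given set of $w$ pending states, it expands at most $w(m+1)$.*

*Proof.* The bound follows from the signature. Every retained step hits the goal or the state selected next. So all policies are proper, which gives soundness, and Lemma 3 holds along every branch. The search tree is finite.

Suppose that the search returns $\bot$ on a solvable task. Among the generated nodes with promising policies, choose $\langle\pi,s\rangle$ to maximize $\mathtt{ghits}(\pi)$ and then to minimize the rank of $s$. The signature determines these properties, so we may choose an expanded node. Let $a$ be a descending action at $s$, with an outcome $t$ of smaller rank, and let $\pi'=\pi\sqcup\{s\mapsto a\}$.

If the new step hits the goal, then the search returns $\pi'$ or generates a promising node with a larger goal counter. Both are impossible, so it does not hit the goal.

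If $t$ is pending in $\pi'$, then the node $\langle\pi',t\rangle$ contradicts our choice. Otherwise $t=s_i$ is mapped by $\pi$ and reaches no goal state. By Lemma 3, no step of $\pi$ from $i$ onward hits the goal. The ancestor node $\langle\pi_{i-1},t\rangle$ thus has the same goal counter as $\pi$, and it is promising by Lemma 1. This also contradicts our choice. $\square$

## 5. What Must a Signature Keep?

A signature function with access to the whole task could solve the task and mark the prefixes of one solution. A lower bound therefore has to limit what the function sees.

### 5.1 Local Signatures

Fix a set of $N$ states, including $s_I$ and one goal state $s_*$. A task over these states is a set of actions $s\to(t_1,\dots,t_k)$. Such tasks have STRIPS encodings over a common set of $O(\log N)$ facts. We code the non-goal states in binary, with one fact for each value of each bit, and give $s_*$ a fact of its own. Each action has the code of its state as precondition.

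A signature function or selection rule is *local* if it is the same function of the policy in all these tasks. It may inspect the mapped states, their order, their actions, and the outcomes of those actions. It cannot inspect the other actions of the task. The escape and domain-escape signatures are local. So are our two rules, with fixed tie-breaking, and the counted-escape signature without symmetries.

Fix a local selection rule. A policy is *constructible* if it arises from $\emptyset$ by repeatedly mapping the selected state.

An evaluation function is *admissible and goal-aware* if $f(\pi)$ is at most the size of every solution containing $\pi$, and equals the size of $\pi$ when $\pi$ is a solution. In this section, we call a signature function *complete* if AND\* solves every solvable task under every such function. Restricting the evaluation functions in this way only strengthens the lower bounds. All results of the section hold with or without deadlock detection, and with or without the concretizer.

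For a constructible policy $\pi$ with a pending state, let $f_\pi$ be 0 on the prefixes of $\pi$ and equal to the size elsewhere. This function is admissible and goal-aware.

**Lemma 6.** *Let $\mathtt{sign}$ be local and complete, and let $\pi$ be a proper constructible policy with a pending state. In any task containing the actions of $\pi$, AND\* guided by $f_\pi$ expands all prefixes of $\pi$ before removing any other policy.*

*Proof.* Consider the task made of the actions of $\pi$ and an action $z\to(s_*)$ for each pending state $z$. Its search tree is a single path. The last policy on the path is a solution, and all others have pending states. By completeness, none of them is pruned. So the prefixes of $\pi$ have distinct signatures, and the claim follows from locality and the definition of $f_\pi$. $\square$

### 5.2 The Price of a Selection Rule

We use a pairwise distinguishing argument in the style of Myhill and Nerode. It generalizes the example of Section 3.1.

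**Definition 4.** Two proper constructible policies $\pi$ and $\pi'$ with the same non-empty set $Z$ of pending states form a *fork* if:

1. they differ at exactly one state $y$ of their common domain;
2. the action $\pi'[y]$ has an outcome in $\mathtt{dom}(\pi')\setminus\mathtt{dom}(\pi)$;
3. $y$ does not reach $s_*$ under $\pi$; and
4. some $v\in Z\cup\{s_*\}$ is reached from $y$ under $\pi'$ but not under $\pi$.

**Lemma 7.** *A complete local signature function separates the two policies of every fork.*

*Proof.* Build a task from the actions of both policies and one action for each $z\in Z$. This action is $z\to(s_*)$ if $z=v$, and $z\to(y)$ otherwise. Let $\hat\pi$ and $\hat\pi'$ extend $\pi$ and $\pi'$ by these actions. Only $y$ has two actions, so the search tree has two branches. They end in $\hat\pi$ and $\hat\pi'$, which are its only policies without pending states.

Under $\hat\pi'$, every mapped state reaches $s_*$ or $y$, and $y$ reaches $s_*$ by way of $v$. So the task is solvable.

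Under $\hat\pi$, the state $y$ reaches only mapped states, by conditions 3 and 4. So $\hat\pi$ is improper. The concretizer cannot repair it. The only alternative action is $\pi'[y]$, which has a non-goal outcome outside $\mathtt{dom}(\hat\pi)$.

Guided by $f_\pi$, AND\* expands $\pi$ before it can remove $\pi'$ (Lemma 6). If the two policies had the same signature, it would never expand $\pi'$ and would return $\bot$. $\square$

**Theorem 4.** *Let $m\ge3$ and $w\ge1$, and use the LIFO rule. Over a suitable set of $O(w\log m)$ facts, every complete local signature function takes at least $(m-1)^w/w$ values on policies of size $m$ and width $w$ with the same pending states.*

*Proof.* Let $L=m-2$ and $v_0=s_*$, and take non-goal states $v_1,\dots,v_{w-1},z$. Consider the sequences $H=(H_1\supseteq\dots\supseteq H_L)$ of subsets of $\{v_0,\dots,v_{w-1}\}$ in which every set that contains $v_0$ is the full set.

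Let $k_i$ be the number of sets that contain $v_i$. The sequences correspond to the vectors $(k_0,\dots,k_{w-1})\in\{0,\dots,L\}^w$ in which $k_0$ is a smallest entry. By symmetry, there are at least $(L+1)^w/w$ of them.

Take a distinct state $y[H_1,\dots,H_t]$ for every initial segment of such a sequence, including the empty one. Let $\pi_H$ consist of the actions

$$s_I\to(v_1,\dots,v_{w-1},\,y[\,]),$$
$$y[H_1,\dots,H_{t-1}]\to(H_t,\ y[H_1,\dots,H_t])\quad\text{for }1\le t\le L,$$
$$y[H]\to(z).$$

The new $y$-state is always listed last, so the LIFO rule selects it. Thus $\pi_H$ is constructible and proper. It has size $m$, width $w$, and pending states $v_1,\dots,v_{w-1},z$.

Let $H$ and $H'$ first differ at position $t$. If one of $H_t$ and $H'_t$ contains $v_0$, let it be $H'_t$, and set $v=v_0$. Then $H_t$ is not the full set, so it lacks $v_0$. Otherwise, name the sequences so that some $v$ lies in $H'_t\setminus H_t$.

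In both cases, neither $v$ nor $v_0$ occurs in $H_t,\dots,H_L$. So $\pi_H$ and $\pi_{H'}$ form a fork at $y[H_1,\dots,H_{t-1}]$, and Lemma 7 separates them. $\square$

For $w=1$, no policy in the tasks used by this proof has two pending states. All selection rules then coincide, and branching AND\* has the same search tree as AND\* with deadlock detection. The bound $m-1$ therefore holds for all of them. In particular, for fixed width, the most-hit rule is optimal up to a constant factor.

That constant cannot be polynomial in the width.

**Theorem 5.** *Let $w\ge1$. Over a suitable set of $O(w)$ facts, and for every local selection rule, every complete local signature function takes at least $2^{w-1}$ values on policies of size at most $w+2$ and width $w$ with the same pending states.*

*Proof.* Take states $x_1,\dots,x_w,z$ and disjoint sets $Q_1,\dots,Q_w$ of $w4^w$ further states each. For a tuple $p\in Q_1\times\dots\times Q_w$, construct a policy as follows. Start with $s_I\to(x_1,\dots,x_w)$. Whenever the rule selects some $x_j$, add $x_j\to(p_j)$. Stop when it first selects some $p_i$.

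The *pattern* of $p$ is the pair $\langle I,i\rangle$, where $I$ is the set of indices $j$ for which $x_j$ has been mapped. There are at most $w2^w$ patterns, so some pattern is shared by a fraction of at least $1/(w2^w)$ of the tuples. Average over the coordinates other than $i$. We find at least $2^w$ tuples that have this pattern and differ only in coordinate $i$.

Their policies agree except at $x_i$. They have the same set $X$ of $w-1$ pending states besides $p_i$. Assign a different one of these tuples to each subset $H\subseteq X$, and extend its policy by $p_i\to(H,z)$.

The resulting policies $\pi_H$ are proper and constructible. They have size at most $w+2$, width $w$, and pending states $X\cup\{z\}$. For distinct subsets, named so that some $v$ lies in $H'\setminus H$, the policies $\pi_H$ and $\pi_{H'}$ form a fork at $x_i$. Lemma 7 separates them. $\square$

### 5.3 Tasks Without Wrong Choices

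In a fork, the surviving policy cannot become a solution. One might hope that detecting such policies would make counting unnecessary. However, Messa and Pereira (2026) show that under escape pruning two useful branches can also prune each other. We show that this happens for every local refinement of the escape signature that has too few values.

Call a task *benign* if each of its constructible policies has at most one pending state and is contained in a solution. We need a lemma on directed graphs. Its final count is the one that gives the classical quadratic lower bound for permutations containing all patterns (Arratia, 1999).

**Lemma 8.** *Let $G$ be a non-empty directed graph with labeled vertices. Suppose that each vertex has at least $d-1$ out-neighbors whose labels differ from each other and from its own. If $G$ has fewer than $(d/e)^2$ vertices, then it has a directed cycle whose vertices have distinct labels.*

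*Proof.* Let $G$ have $M$ vertices, and note that $M\ge d$. A directed path on $i<d$ vertices with distinct labels has at least $d-i$ extensions by a vertex with a new label. So there are at least $d!$ such paths on $d$ vertices.

Suppose that no cycle has distinct labels. Then the vertices of each such path induce an acyclic graph, which has only one Hamiltonian path. Each path is thus determined by its vertex set, and

$$d!\le\binom{M}{d}\le\frac{M^d}{d!}.$$

Hence $M\ge(d!)^{2/d}\ge(d/e)^2$, a contradiction. $\square$

**Theorem 6.** *Let the states be $s_I$, $s_*$, and a set $V$ of $n\ge1$ others. Let $\mathtt{sign}$ be local, and suppose that policies with equal signatures have the same pending states. If $\mathtt{sign}$ is complete on benign tasks, then for some $x\in V$ it takes more than $n/24$ values on policies whose only pending state is $x$.*

*Proof.* A *path* is a sequence of distinct non-goal states that starts with $s_I$. We identify it with the policy that uses the action $u\to(u',s_*)$ for every two consecutive states $u,u'$. Its only pending state is its last state, which we use as the *label* of its signature. We write $Rx$ for the path $R$ extended by $x$.

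Suppose that the conclusion fails. Then at most $n^2/24$ signatures have labels in $V$.

*Growing a tree.* We maintain a set $T$ of paths that is closed under non-empty initial segments and whose members have distinct last states. Initially, it contains only the path $(s_I)$. Let $U$ be the set of states of $V$ that lie on no path of $T$, and let

$$\Sigma=\{\mathtt{sign}(Rx):R\in T,\ x\in V\text{ not on }R\}.$$

While there are $R\in T$ and $x\in U$ such that $\mathtt{sign}(Rxy)\notin\Sigma$ for more than $n/4$ states $y\in U\setminus\{x\}$, add $Rx$ to $T$.

Each addition removes one state from $U$ and adds more than $n/4$ signatures to $\Sigma$. So there are at most $n/6$ additions, and at the end $|U|\ge5n/6$.

*Finding a cycle.* Let the vertices of $G$ be the signatures in $\Sigma$ with labels in $U$. For each vertex $\sigma$, with label $x$, fix $R\in T$ such that $\sigma=\mathtt{sign}(Rx)$. For each $y\in U\setminus\{x\}$, draw an arc from $\sigma$ to $\mathtt{sign}(Rxy)$ if that signature is in $\Sigma$.

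Since the process has stopped, each vertex has at least $|U|-1-n/4\ge7n/12-1$ out-neighbors. Their labels differ from each other and from its own. Take $d=\lceil7n/12\rceil$. Then

$$(d/e)^2\ge\frac{49n^2}{144e^2}>\frac{n^2}{24}.$$

By Lemma 8, there are distinct states $x_1,\dots,x_\ell\in U$, with $\ell\ge2$, and paths $R_1,\dots,R_\ell\in T$ such that

$$\mathtt{sign}(R_i\,x_i\,x_{i+1})=\mathtt{sign}(R_{i+1}\,x_{i+1})\quad\text{for all }i,$$

with indices taken modulo $\ell$.

*Building the task.* Take the actions of the paths $R_ix_i$ and the actions $x_i\to(x_{i+1},s_*)$. They form a tree whose leaves are joined in a cycle. Every constructible policy has at most one pending state, and it becomes a solution by continuing to the cycle and going around it. So the task is benign.

Let $f$ be 0 on the prefixes of the policies $R_ix_i$ and equal to the size elsewhere. These prefixes have distinct pending states, so they are all expanded first. The queue then contains exactly the policies $R_ix_ix_{i+1}$. Each has a pending state and is pruned, by the displayed equality. AND\* returns $\bot$, which contradicts completeness. $\square$

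Over these states, the counted-escape signature takes at most $n+1$ values per single pending state. Theorem 6 is therefore tight up to a constant factor.

### 5.4 Minimal Solutions

Domain-escape pruning with the concretizer can guarantee solutions of minimal size (Messa and Pereira, 2026). Counted-escape pruning does not. The next result shows that a local signature with this guarantee must, in the worst case, distinguish policies by their mapped states.

**Theorem 7.** *Let $q,L\ge1$, and let there be $qL+3$ states. Suppose that $\mathtt{sign}$ is local and that AND\* returns a solution of minimal size on every solvable task, under every admissible and goal-aware evaluation function. Then $\mathtt{sign}$ takes at least $q^L$ values on policies of size $L+1$ and width one with the same pending state.*

*Proof.* Let the states be $s_I$, $s_*$, $z$, and disjoint sets $Q_1,\dots,Q_L$ of size $q$. For $p\in Q_1\times\dots\times Q_L$, let $\pi_p$ be the deterministic policy that visits $s_I,p_1,\dots,p_L,z$ in this order.

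Suppose that $\pi_p$ and $\pi_{p'}$ have the same signature, with $p\ne p'$. Take their actions and $z\to(s_*,p'_1,\dots,p'_L)$. Every solution maps $D=\{s_I,p'_1,\dots,p'_L,z\}$, and some solution has exactly this domain.

The first $L+1$ steps of any constructible policy map $s_I$ and one state of each $Q_i$. So every generated policy with domain $D$ descends from $\pi_{p'}$. Under $f_{\pi_p}$, the policy $\pi_p$ is expanded first (Lemma 6), and $\pi_{p'}$ is never expanded. The concretizer preserves domains, so no minimal solution is returned. $\square$

## 6. Comparison with the State of the Art

The closest work is that of Messa and Pereira (2026). They introduce equivalence pruning for AND\*, prove that domain-escape pruning is complete with the concretizer, and show that escape pruning is incomplete. The first version of their work also has a complete *lanes* signature, which records the escape states reached from each mapped state (Messa and Pereira, 2024).

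Both complete signatures determine the domain. Their strongest configuration combines escape pruning, symmetries, deadlock detection, and an inadmissible evaluation function, and it relies on the fallback search for completeness. By Theorem 1, such a configuration is complete on its own once the selection is focused and the signature is the counted one. We are not aware of an earlier complete signature for AND\* that omits the domain, or of earlier lower bounds on the number of signatures.

Other pruning methods for non-deterministic planning act on states and actions. They include structural symmetries (Winterer et al., 2016), stubborn sets (Winterer et al., 2017), and dominance in the adversarial setting (Tollund and Torralba, 2026). Schmalz and Jain (2026) remove exponential re-exploration from depth-first safety checking. They also observe that safety tasks become goal-reaching tasks when a goal outcome is added to the actions of non-failure states. The tasks in Theorem 6 have this form.

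Fixpoint algorithms already solve FOND tasks in time polynomial in the explicit state space (Cimatti et al., 2003). Our bounds concern policy-space search under arbitrary guidance, and they do not improve the complexity of FOND planning itself.

Our techniques also have precedents outside planning. Biere et al. (2002) enlarge states so that a reachability search can detect cycles. Lexicographically ordered counters, like our potential, underlie progress measures for parity games (Jurdziński, 2000).

## 7. Conclusion and Future Work

With deadlock detection and focused selection, policy-space search can forget which states a policy maps and still be complete. It only has to count how often the goal and the pending states were hit.

For local signatures and fixed width, the number of counted-escape signatures is optimal up to a constant factor under both rules we studied. The rules differ substantially, needing $\Theta(m^w)$ and $\Theta(m)$ signatures per set of pending states. Branching on the selection leaves a single counter, whatever the width.

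Two questions remain open. For rules that select one state, we have not closed the gap between $2^{w-1}$ and $w^w$ in the dependence on the width. We also have not evaluated the new signatures empirically. The selection rule affects which escape sets the search meets, so fewer signatures per escape set need not mean a faster planner. Experiments are needed to determine how much of the performance of escape pruning the counters retain.

## Appendix A. Glossary of Symbols and Functions

| Symbol | Meaning |
|---|---|
| $\mathtt{remain}(\pi)$ | The pending states: non-goal escape states, and $s_I$ if unmapped |
| $\mathtt{next}(\pi)$ | The pending state selected to be mapped |
| $s_j$, $\pi_j$ | The state mapped in step $j$, and the policy after that step |
| $m$, $w$ | Bounds on the size and the width of a policy |
| $\mathtt{hits}(\pi,x)$ | The number of steps that hit the pending state $x$ |
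| $\mathtt{ghits}(\pi)$ | The number of steps that hit the goal |
| $\mathtt{sign2}(s)$ | A state signature that determines the rank of $s$ |
| $\Phi(\pi)$ | The potential: counters grouped by rank |
| $f_\pi$ | The evaluation function that prefers the prefixes of $\pi$ |
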